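# Nearly exact confidence bounds for the extreme conditional tail moment, with application to reinsurance rating

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider inference on the conditional tail moment $\theta_{p,\beta}=E(X^\beta\mid X>U(1/p))$ from the $k+1$ largest of $n$ independent observations with tail quantile function $U$ and extreme value index $\gamma>0$. Under a second order condition with rate function $A$ and index $\rho<0$, Goegebeur, Guillou, Pedersen and Qin proved a limit theorem for an extrapolated estimator when $\beta\gamma<1/2$. The resulting confidence bounds can have a coverage error of order $1/\ln(k/(np))$, even for Pareto data. Under the same second order condition we construct bounds with the same first order behaviour and coverage error $O(\sqrt k|A(n/k)|+e^{-c\sqrt k})$, uniformly in $p\le k/n$ and $\beta<1/\gamma$. Suppose that $k/(\ln n)^2\to\infty$, $k/(np)\to\infty$ and $\sqrt k(n/k)^\rho\to0$. Then, over a Hall–Welsh class, no family of bounds of comparable precision has a smaller order of coverage error. We also show that no informative bound is exact for all distributions with an exact Pareto tail. The construction extends to the mean and variance of an excess-of-loss payment.

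## 1 Introduction

A reinsurer must often price a layer that few or none of the recorded claims have reached. The usual risk measures for this purpose start from the tail quantile function $U(x)=\inf\{y:F(y)\ge1-1/x\}$, $x>1$, of a non-negative loss $X$ with distribution function $F$. The Value-at-Risk is $U(1/p)$, and the losses beyond it are described by the conditional tail moment (CTM)
$$\theta_{p,\beta}=E\big(X^\beta\mid X>U(1/p)\big),\qquad \beta>0.$$
The case $\beta=1$ is the conditional tail expectation. We take $X$ to be of Pareto type, so that $U$ is regularly varying with index $\gamma>0$. The CTM is then finite for $\beta\gamma<1$.

Goegebeur et al. (2022) estimate $\theta_{p,\beta}$ from the $k+1$ largest of $n$ observations and an estimator $\hat\gamma_k$ satisfying $\sqrt k(\hat\gamma_k-\gamma)\xrightarrow{d}\Gamma$. Their main result, Theorem 2.3, states that their estimator $\hat\theta^G$ satisfies
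$$\frac{\sqrt k}{\ln(k/(np))}\Big(\frac{\hat\theta^G}{\theta_{p,\beta}}-1\Big)\xrightarrow{d}\beta\Gamma. \tag{1}$$
It assumes Condition (SOC) below, $\beta\gamma<1/2$, $k\to\infty$, $k/n\to0$, $\sqrt kA(n/k)\to\lambda\in\mathbb R$, $k/(np)\to\infty$ and $\ln(k/(np))=o(\sqrt k)$. They use (1) to obtain confidence intervals.

First order results for heavier tails are known; see Necir et al. (2010), El Methni and Stupfler (2018) and Daouia et al. (2025). The last paper is the closest to ours, as it develops corrected confidence intervals for the extreme expected shortfall. Müller and Wang (2017) construct intervals numerically for fixed $k$. Coverage expansions for the tail index are given by Cheng and Peng (2001) and Haeusler and Segers (2007), and Buitendag et al. (2020) treat extreme quantiles. For a Pareto quantile, location–scale invariance provides an exact pivot. For the CTM, the factor $1/(1-\beta\gamma)$ destroys this invariance.

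We strengthen (1) to a finite sample statement. With $\Phi$ the standard normal distribution function, we construct nested bounds $\hat\theta(z)$ such that, under (SOC),
$$\Phi^{-1}\Big(P\big(\theta_{p,\beta}\le\hat\theta(z)\big)\Big)=z+O\Big(\sqrt k\,|A(n/k)|+e^{-c\sqrt k}\Big) \tag{2}$$
as $k\to\infty$ and $k/n\to0$, uniformly in $p\le k/n$, $\beta<1/\gamma$ and $|z|\le c\sqrt k$. Apart from the bias term, no power of $1/\ln(k/(np))$ or of $k^{-1/2}$ remains. The estimator $\hat\theta(0)$ satisfies (1) under the assumptions listed above, with $\beta\gamma<1/2$ relaxed to $\beta\gamma<1$. We know of no earlier bound of the form (2).

Several ingredients are classical. We start from a signed root of the kind used in likelihood theory (Barndorff-Nielsen, 1986). Correcting a critical value repeatedly, to reach any fixed polynomial order, goes back to Welch (1947) and Chernoff (1949); see also Beran (1987). Stopping an analytic iteration after a growing number of steps, to leave an exponentially small remainder, is a device from averaging theory (Neishtadt, 1984). Our lower bounds use a two-point argument in the spirit of Hall and Welsh (1984), and analytic continuation in the spirit of Linnik (1968).

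Section 2 contains the construction and the main theorem. Section 3 treats reinsurance premiums, and Section 4 gives the lower bounds. All proofs are collected in Section 5.

## 2 Conditional tail moment

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of an i.i.d. sample from $F$, and let $\phi=\Phi'$. The estimator of Hill (1975), and the estimator of Goegebeur et al. (2022) based on it, are
$$\hat\gamma^H_k=\frac1k\sum_{j=1}^k\ln\frac{X_{n-j+1,n}}{X_{n-k,n}},\qquad \hat\theta^G=\Big(\frac k{np}\Big)^{\beta\hat\gamma_k^H}\frac1k\sum_{j=1}^kX_{n-j+1,n}^\beta .$$

**Condition (SOC).** There are $\gamma>0$, $\rho<0$ and a function $A$ of constant sign, tending to zero, such that
$$\lim_{t\to\infty}\frac{U(tx)/U(t)-x^\gamma}{A(t)}=x^\gamma\,\frac{x^\rho-1}{\rho},\qquad x>0.$$

The normal approximation supplied by (1) can be slow even when there is no bias.

**Proposition 2.1** *Let $U(x)=x^\gamma$ with $\beta\gamma<1/3$. Suppose that $k\to\infty$, $k/n\to0$, $d:=\ln(k/(np))\to\infty$ and $d=o(k^{1/4})$. For fixed $z$,*
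$$P\Big(\theta_{p,\beta}\le\hat\theta^G e^{z\beta\hat\gamma_k^Hd/\sqrt k}\Big)=\Phi(z)-\frac{z\phi(z)}{(1-\beta\gamma)d}+o(1/d).$$

For $p=1/n$ and $z\ne0$, the error is thus of order $1/\ln k$.

From now on we assume $0<p\le\nu:=(k+1)/n\le1/2$, and we write
$$D=\ln(\nu/p),\qquad g=\beta\gamma,\qquad T=\beta\ln X_{n-k,n},\qquad H=\beta\hat\gamma_k^H .$$
For a Pareto sample with $g<1$, the representation of Rényi (1953) gives
$$(\ln\theta_{p,\beta}-T,\ H)=\big(m(g)-gW,\ ge^B\big),\qquad m(x)=Dx-\ln(1-x). \tag{3}$$
Here $W$ and $B$ are independent, $\nu e^{-W}$ is Beta$(k+1,n-k)$, and $ke^B$ is Gamma$(k,1)$. Their joint density is proportional to $e^{-k(I(w)+J(b))}$ on $w>\ln\nu$, where
$$I(0)=0,\qquad I'(w)=\frac{k+1}k\,\frac{1-e^{-w}}{1-\nu e^{-w}},\qquad J(b)=e^b-1-b .$$
Note that $I_2:=I''(0)\in[1,4]$.

We seek a function $f$ for which $P(m(g)-gW\le f(ge^B))$ hardly depends on $g$. With Section 3 in mind, we allow any real function $m$ on $(0,1)$ with
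$$m'(x)=D+\frac jx+\frac1{1-x}+\chi(x), \tag{4}$$
where $j\in\{0,1,2\}$, and $\chi$ is holomorphic with $|\chi|\le6$ on $|x|<3/2$ and non-negative on $[0,1]$. A constant is called *absolute* if it depends on none of $n,k,p,\beta,m,F$.

Let $G:\mathbb R\to(0,1)$ be the inverse of $x\mapsto\int_{1/2}^xm'(v)\,dv/v$, and put $\tau(y)=1/m'(G(y))\in(0,1)$. Then
$$(\ln G)'=\tau,\qquad (m\circ G)'=G. \tag{5}$$

**Lemma 2.1** *There is an absolute $\varepsilon>0$ with the following properties.*

*(i) The function $\tau$ extends holomorphically to $|\operatorname{Im}y|<\varepsilon$, and $|\tau(y)/\tau(y_0)-1|\le1/8$ for real $y_0$ and $|y-y_0|<\varepsilon$.*

*(ii) For a complex number $\tau$ within distance $1/4$ of $[0,1]$ and $|r|<\varepsilon$, the equations*
$$I'(w)(1-\tau w)=\tau J'(b),\qquad I(w)+J(b)=r^2/2 \tag{6}$$
*have a holomorphic solution, real for real arguments, of the form*
$$w_*(\tau,r)=-\frac{\tau r}{I_2\kappa}+O(|\tau r^2|),\qquad b_*(\tau,r)=-\frac r\kappa+O(|r|^2),$$
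*where $\kappa=(1+\tau^2/I_2)^{1/2}$ and the constants are absolute.*

For real $y$ and small real $r$, define
$$\Xi(y,r)=\Big(m(G(y))-G(y)\,w_*(\tau(y),r),\ \ G(y)\,e^{b_*(\tau(y),r)}\Big).$$
When the point (3) is written as $\Xi(y,r)$, the value $G(y)$ acts as a constrained estimate of $g$, and $\sqrt k\,r$ acts as a signed root. The next lemma adjusts the curves $r=\text{constant}$.

**Lemma 2.2** *There are absolute constants $\zeta_0,c,C,k_0>0$ such that, for $k\ge k_0$, there are smooth functions $r_\zeta:\mathbb R\to\mathbb R$, $|\zeta|\le\zeta_0$, depending only on $n$, $k$ and $m$, with the following properties.*

*(i) $|r_\zeta-\zeta|\le C/k$ and $|r_\zeta'|\le C\tau/k$.*

*(ii) $(\zeta'-\zeta)/2\le r_{\zeta'}-r_\zeta\le3(\zeta'-\zeta)/2$ for $\zeta<\zeta'$.*

*(iii) The curve $y\mapsto\Xi(y,r_\zeta(y))$ is the graph $\{(f_\zeta(h),h):0<h<h_\zeta\}$ of an increasing function. With $f_\zeta(h)=\infty$ for $h\ge h_\zeta$, the value $f_\zeta(h)$ is non-decreasing in $\zeta$.*

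*(iv) For every $g\in(0,1)$,*
$$\Big|P\big(m(g)-gW\le f_\zeta(ge^B)\big)-\Phi(\sqrt k\zeta)\Big|\le Ce^{-c\sqrt k}\phi(\sqrt k\zeta).$$

Our upper confidence bound of nominal level $\Phi(z)$ is
$$\hat\theta(z)=\exp\big(T+f_{z/\sqrt k}(H)\big), \tag{7}$$
with $m$ as in (3). We set $\hat\theta(z)=0$ if $X_{n-k,n}=0$ or $H\le0$. The bound involves no randomisation. It is infinite when the data do not exclude $\beta\gamma\ge1$ at the given level.

We measure the departure from a Pareto tail by
$$\omega=\frac1\gamma\sup_{x,x'>1/(2\nu)}\Big|\ln\frac{U(x')}{U(x)}-\gamma\ln\frac{x'}x\Big| .$$
Our main result is the following.

**Theorem 2.1** *There are absolute constants $c,C,k_0>0$ such that, whenever $k\ge k_0$, $0<p\le\nu\le1/2$, $0<\beta\gamma<1$ and $\omega\le c$,*
$$\sup_{|z|\le c\sqrt k}\Big|\Phi^{-1}\Big(P\big(\theta_{p,\beta}\le\hat\theta(z)\big)\Big)-z\Big|\le C\Big(\sqrt k\,\omega+e^{-c\sqrt k}\Big).$$

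**Corollary 2.1** *Under (SOC), if $k\to\infty$ and $k/n\to0$, then $\omega=O(|A(n/k)|)$. Hence (2) holds uniformly in $0<p\le k/n$, $0<\beta<1/\gamma$ and $|z|\le c\sqrt k$. If also $k/(\ln n)^2\to\infty$, the error in (2) is $O(\sqrt k|A(n/k)|)$.*

Since $\Phi$ is Lipschitz, the same estimates hold for the coverage errors of $\hat\theta(z)$ and of the interval $(\hat\theta(-z),\hat\theta(z)]$. The uniformity concerns the coverage probability for each pair $(p,\beta)$, rather than simultaneous coverage.

The next theorem shows that this accuracy costs nothing to first order.

**Theorem 2.2** *Fix $F$ and $\beta<1/\gamma$. Let $k\to\infty$, $k/n\to0$, $k/(np)\to\infty$ and $\sqrt k\omega=O(1)$; the last condition holds under (SOC) if $\sqrt kA(n/k)\to\lambda\in\mathbb R$. In (7), allow $H=\beta\hat\gamma_k$ for any estimator with $\sqrt k(\hat\gamma_k-\gamma)\xrightarrow{d}\Gamma$. Then, for fixed $z$,*
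$$\frac{\sqrt k}{\ln(k/(np))}\ln\frac{\hat\theta(z)}{\theta_{p,\beta}}=\beta\sqrt k(\hat\gamma_k-\gamma)+\beta\gamma z+o_P(1).$$
*In particular, $\hat\theta(0)$ satisfies (1) if $\ln(k/(np))=o(\sqrt k)$. With probability tending to one, $z\mapsto\ln\hat\theta(z)$ is Lipschitz on $[-1,1]$ with constant $CD/\sqrt k$, where $C$ is absolute.*

## 3 Premium calculation: bounds for the mean and variance of the payment

Under an excess-of-loss contract with retention $U(1/p)$, the reinsurer pays $Y=(X-U(1/p))_+$. Goegebeur et al. (2022) give first order limit theorems for estimators of $\Pi_1(p)=EY$ when $\gamma<1/2$, and of $\Pi_2(p)=EY^2$ and $V(p)=\operatorname{Var}Y$ when $\gamma<1/4$.

For Pareto data, direct integration shows that each of these quantities satisfies (3) in place of $\theta_{p,\beta}$, with the following choices.

| Quantity | $\beta$ | $\exp(m(x)-Dx)$ |
|---|---|---|
| $\Pi_1(p)$ | 1 | $px/(1-x)$ |
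| $\Pi_2(p)$ | 2 | $px^2/\{(2-x)(1-x)\}$ |
| $V(p)$ | 2 | $px^2\{1+(1-p)(1-x)\}/\{(2-x)^2(1-x)\}$ |

**Theorem 3.1** *Define bounds by (7) with these choices of $\beta$ and $m$. Theorems 2.1 and 2.2 then hold, with $\omega/\gamma$ in place of $\omega$, for $\Pi_1(p)$ when $\gamma<1$, and for $\Pi_2(p)$ and $V(p)$ when $\gamma<1/2$.*

## 4 Optimality results

We first consider the bias term. Fix $\beta>0$, $\gamma_0\in(0,1/\beta)$ and $\rho<0$. Let $\mathcal F$ consist of the distributions for which
$$|\ln U(x)-c_F-\gamma\ln x|\le x^\rho,\qquad x>1,$$
for some $c_F\in\mathbb R$ and $\gamma\in[\gamma_0,1/\beta)$. Let $F_0\in\mathcal F$ have $U(x)=x^{\gamma_0}$.

On $\mathcal F$ we have $\omega\le2(2\nu)^{-\rho}/\gamma_0$. So, for $k/(\ln n)^2\to\infty$ and $k/n\to0$, Theorem 2.1 gives a coverage error $O(\sqrt k(n/k)^\rho)$ uniformly over $\mathcal F$. No family of bounds with the Lipschitz property of Theorem 2.2 does better, even if it uses the whole sample.

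**Theorem 4.1** *Let $k\to\infty$, $\sqrt k(n/k)^\rho\to0$ and $D\to\infty$, and fix $M>0$. Let $\tilde\theta(z)$, $|z|\le1$, be a non-decreasing family of statistics. Suppose that under $F_0$, with probability at least $3/4$, the function $\ln\tilde\theta$ is finite and Lipschitz with constant $MD/\sqrt k$. Then, for large $n$,*
$$\sup_{F\in\mathcal F}\sup_{|z|\le1}\big|P_F(\theta_{p,\beta}\le\tilde\theta(z))-\Phi(z)\big|\ge c'\sqrt k(n/k)^\rho,$$
*where $c'>0$ depends only on $\beta,\gamma_0,\rho,M$.*

Next, the error cannot be zero even when there is no bias. Let $F_{\lambda,\gamma}$ put mass $1-\lambda$ at zero and satisfy $P(X>x)=\lambda x^{-1/\gamma}$ for $x\ge1$. This distribution has $\omega=0$ if $\lambda\ge2\nu$.

**Theorem 4.2** *Fix $n$, $\beta$, $0<p\le\lambda_0<1$ and $\alpha\in(0,1)$. Suppose that a possibly randomised statistic $\tilde\theta\in[0,\infty]$ satisfies $P(\theta_{p,\beta}\le\tilde\theta)=\alpha$ under every $F_{\lambda,\gamma}$ with $\lambda_0<\lambda<1$ and $0<\gamma<1/\beta$. Then $P(1<\tilde\theta<\infty)=0$ under each of these distributions, although $1<\theta_{p,\beta}<\infty$ for all of them.*

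We do not claim that the exponent $\sqrt k$ in Theorem 2.1 is optimal. We have not evaluated the absolute constants or studied the bounds numerically.

## 5 Proofs

Put $q(t)=\ln U(e^t)$, $s=\ln(1/\nu)$ and $L=\ln(1/p)$. We may take $X_i=e^{q(E_i)}$ with independent standard exponential $E_i$. Then $W=E_{n-k,n}-s$ and $e^B=k^{-1}\sum_{j\le k}(E_{n-j+1,n}-E_{n-k,n})$.

**Proof of Proposition 2.1.** By Rényi's representation, there are independent standard exponentials $E_1',\dots,E_k'$, independent of $E_{n-k,n}$, such that
$$\ln(\hat\theta^G/\theta_{p,\beta})=g\{E_{n-k,n}-\ln(n/k)\}+\ln(1+\bar Y)+gd(\bar E'-1).$$
Here $Y_j=(1-g)e^{gE_j'}-1$, bars denote averages, and $\hat\gamma_k^H=\gamma\bar E'$. By Chebyshev's inequality, outside an event of probability $O(k^{-1/4})$ we have $\sqrt k|\ln(1+\bar Y)-\bar Y|\le k^{-1/4}$ and $|\bar E'-1|\le k^{-1/4}$.

The centred variables $E_j'-1+Y_j/(gd)$ have bounded third absolute moments. Since $\operatorname{Cov}(E_j',Y_j)=g/(1-g)$, their variance is
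$$\sigma^2=1+\frac2{(1-g)d}+O(d^{-2}).$$
By the Berry–Esseen theorem, their sum divided by $\sqrt k$ has a distribution function within $O(k^{-1/2})$ of $\Phi(\cdot/\sigma)$. The independent term $\sqrt k\{E_{n-k,n}-\ln(n/k)\}/d$ has mean $O(k^{-1/2})$ and second moment $O(d^{-2})$. Conditioning on it and applying Taylor's formula, we find that the coverage is $\Phi(z/\sigma)+O(k^{-1/4}+d^{-2})$. Expanding $\Phi(z/\sigma)$ gives the claim. ∎

In the next three proofs all constants are absolute.

**Proof of Lemma 2.1.** (i) Let $x_0=G(y_0)$ and consider the complex disc $|x-x_0|\le\varepsilon_1x_0(1-x_0)$. On it, $1/x$ and $1/(1-x)$ change by relative amounts $O(\varepsilon_1)$, and $\chi$ changes by $O(\varepsilon_1)$. All terms of (4) are non-negative at $x_0$, and $m'(x_0)\ge1/(1-x_0)\ge1$. For small $\varepsilon_1$ we therefore have on this disc
$$|m'(x)/m'(x_0)-1|\le1/9,\qquad |x/m'(x)|\le2x_0(1-x_0).$$
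By Cauchy's existence theorem, the solution of $G'=G/m'(G)$ extends to $|y-y_0|<\varepsilon_1/2$ and stays in the disc. These extensions agree on overlaps, which gives (i).

(ii) Apply the holomorphic implicit function theorem to the first equation in (6) at $w=b=0$, where the $w$-derivative is $I_2\ge1$. The solution vanishes when $\tau=0$ or $b=0$, so $w=\tau b/I_2+O(|\tau b^2|)$. Along it,
$$I(w)+J(b)=\tfrac12b^2\{\kappa^2+O(|b|)\},\qquad \operatorname{Re}\kappa^2\ge15/16.$$
Take the square root $r=-b\{\kappa^2+O(|b|)\}^{1/2}$ and invert it. The radii and bounds are uniform, because the equations are holomorphic in $(\tau,\nu,1/k)$ and these parameters lie in a compact set. ∎

**Proof of Lemma 2.2.**

*Step 1: local coordinates.* Let $g=G(y)$ and $\Lambda(t)=\int_0^t\tau(y+x)\,dx$. By (5), the equality $(m(g)-gw,ge^b)=\Xi(y+t,r)$ is equivalent to $(w,b)=\Theta_y(t,r)$, where
$$\Theta_y(t,r)=\Big(e^{\Lambda(t)}w_*(\tau(y+t),r)-\int_0^te^{\Lambda(x)}dx,\ \ \Lambda(t)+b_*(\tau(y+t),r)\Big).$$
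By Lemma 2.1, this map is holomorphic and bounded when $|\operatorname{Im}y|$, $|t|$ and $|r|$ are below an absolute constant. At $t=r=0$ it vanishes, and its partial derivatives in $t$ and $r$ are $(-1,\tau)$ and $(-\tau/(I_2\kappa),-1/\kappa)$. Its Jacobian determinant $\Delta(y,t,r)$ thus equals $\kappa$ there.

Evaluate $I(w)+J(b)$ at $\Theta_y(t,r)$. At $t=0$ the value is $r^2/2$, and the $t$-derivative is
$$\{-I'(w_*)(1-\tau w_*)+\tau J'(b_*)\}+\tau'(y)\,\partial_\tau\{I(w_*)+J(b_*)\}.$$
Both terms vanish by (6). Hence
$$I(w)+J(b)=r^2/2+t^2S(y,t,r),$$
with $S$ holomorphic and $S(y,0,0)=(I_2+\tau(y)^2)/2$.

A superscript $\circ$ will denote an object computed from these formulas with the function $\tau$ replaced by zero. Such objects do not depend on $y$. Write $\tau_y=\tau(\operatorname{Re}y)$. Lemma 2.1 gives $\Theta_y-\Theta^\circ=O(\tau_y)$. Using Cauchy's estimates, we can therefore fix $r_0\in(0,\varepsilon/6)$ such that, for $|\operatorname{Im}y|,|t|,|r|<3r_0$,
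$$|S|+|\Delta|\le C,\qquad \operatorname{Re}S\ge1/4,\qquad |S-S^\circ|+|\Delta-\Delta^\circ|\le C\tau_y. \tag{8}$$

We take $r_0$ so small that, for real $y$, the map $\Theta_y$ is a uniformly bi-Lipschitz diffeomorphism on $[-r_0,r_0]^2$. Its image then contains a square $[-2\varepsilon_2,2\varepsilon_2]^2$, with $\varepsilon_2\in(0,1/4)$ absolute. Put $\mathcal E=\{|W|\le\varepsilon_2,|B|\le\varepsilon_2\}$. The convex functions $I$ and $J$ are bounded below by $c\min(x^2,|x|)$, and above by $Cx^2$ near zero. Consequently
$$P(\mathcal E^c)\le Ce^{-ck}. \tag{9}$$

*Step 2: the density in these coordinates.* Let $\phi_k(r)=\sqrt k\phi(\sqrt kr)$. All integrals in $t$ below are over the real interval $[-r_0,r_0]$. Define
$$K(y,t,r)=\frac{\sqrt k\,e^{-kt^2S(y,t,r)}\Delta(y,t,r)}{Z(y)},\qquad \mu(y,r)=\int K(y,t,r)\,dt,$$
where $Z(y)$ is chosen so that
$$\int_{-r_0}^{r_0}\phi_k(r)\mu(y,r)\,dr=1. \tag{10}$$

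By (8), replacing $S$ and $\Delta$ by their values at $t=0$ changes the $t$-integral of the numerator of $K$ by $O(k^{-1/2})$. That integral is thus $\sqrt{2\pi/I_2}+O(|r|+k^{-1/2})$. So $Z(y)=\sqrt{2\pi/I_2}+O(k^{-1/2})$ is holomorphic and bounded away from zero for large $k$. From (8) and Cauchy's estimates we obtain, for $|\operatorname{Im}y|<r_0$ and complex $|r|\le2r_0$,
$$|K|+|\partial_rK|+\frac{|K-K^\circ|}{\tau_y}\le C\sqrt k\,e^{-kt^2/8}. \tag{11}$$

For $|r|\le r_0$ we also have
$$|\mu-1|+\frac{|\mu-\mu^\circ|}{\tau_y}\le C(|r|+k^{-1/2}). \tag{12}$$
The first bound was just shown. For the second, $\mu-\mu^\circ$ is holomorphic in $r$ and $O(\tau_y)$, so it equals its value at $r=0$ plus $O(\tau_y|r|)$. By (10), that value is $O(\tau_yk^{-1/2})$.

For real $y$, the function $\phi_k(r)K(y,t,r)$ is the density of $(t,r)=\Theta_y^{-1}(W,B)$, conditionally on $(W,B)\in\Theta_y([-r_0,r_0]^2)$.

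*Step 3: the calibration equation.* Let $|\zeta|\le r_0/2$ and $z=\sqrt k\zeta$. For a function $u$ that is holomorphic and bounded on a strip $|\operatorname{Im}y|<\sigma\le r_0$, and for $k\ge2\sup|u|/r_0$, set
$$\mathcal Nu(y)=\frac{\sqrt k}{\phi(z)}\Big\{\int\!\!\int_{-r_0}^{\zeta+u(y+t)/k}\phi_k(r)K(y,t,r)\,dr\,dt-\Phi(z)\Big\}. \tag{13}$$
Since $t$ is real, $\mathcal Nu$ is holomorphic on the same strip. Writing $a=\mathcal N0$ and substituting $r=\zeta+x/k$, we get
$$\mathcal Nu(y)=a(y)+\int\!\!\int_0^{u(y+t)}e^{-\zeta x-x^2/(2k)}K(y,t,\zeta+x/k)\,dx\,dt. \tag{14}$$

We claim that
$$|a|+|a^\circ|\le C_1,\qquad |a-a^\circ|\le C\tau_y,\qquad |\partial_\zeta a|+|\partial_\zeta a^\circ|\le C(k|\zeta|+\sqrt k). \tag{15}$$
For $u=0$, by (10), the braces in (13) equal both
$$\int_{-r_0}^\zeta\phi_k(\mu-1)\,dr-\Phi(-\sqrt kr_0)\quad\text{and}\quad-\int_\zeta^{r_0}\phi_k(\mu-1)\,dr+\Phi(-\sqrt kr_0).$$
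Use the first form for $\zeta\le0$ and the second for $\zeta>0$. The first two bounds in (15) then follow from (12) and $\int_{|z|}^\infty(1+x)\phi(x)\,dx\le3\phi(z)$. The third follows from $\partial_\zeta a=k\zeta a+k\{\mu(y,\zeta)-1\}$ and the same identity for $a^\circ$.

Put $\mathcal Tu=u-\mathcal Nu$ and $\|u\|_\sigma=\sup_{|\operatorname{Im}y|<\sigma}|u(y)|/\tau_y$. Suppose that $|u|,|\tilde u|\le R$ on the strip, and let $\delta=u-\tilde u$. By (11) and (14),
$$\mathcal Nu(y)-\mathcal N\tilde u(y)=\int\delta(y+t)\tilde K(y,t)\,dt,$$
where $\tilde K$ is the average of the integrand of (14) over the segment from $\tilde u(y+t)$ to $u(y+t)$, and
$$|\tilde K(y,t)-K(y,t,0)|\le C_R(|\zeta|+1/k)\sqrt k\,e^{-kt^2/8}.$$
Together with (12), this gives
$$|\mathcal Tu-\mathcal T\tilde u|(y)\le C_R(|\zeta|+k^{-1/2})|\delta(y)|+C_R\int|\delta(y+t)-\delta(y)|\sqrt k\,e^{-kt^2/8}dt. \tag{16}$$
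For $0<\eta<\sigma$, Cauchy's estimate and Lemma 2.1(i) give $|\delta(y+t)-\delta(y)|\le C|t|\tau_y\|\delta\|_\sigma/\eta$ when $|\operatorname{Im}y|<\sigma-\eta$. Therefore
$$\|\mathcal Tu-\mathcal T\tilde u\|_{\sigma-\eta}\le C_R\Big(|\zeta|+\frac1{\sqrt k}+\frac1{\eta\sqrt k}\Big)\|u-\tilde u\|_\sigma. \tag{17}$$
The same inequality holds for the unweighted supremum norms.

*Step 4: the iteration.* Inequality (16) also applies to $\mathcal T^\circ$. For small $\zeta_0$ and large $k$, it shows that $\mathcal T^\circ$ is a contraction with ratio $1/2$ on the real constants in $[-2C_1,2C_1]$. Let $u_0$ be its fixed point. Since $\mathcal N^\circ u_0=0$, relations (11), (14) and (15) give $\|\mathcal Nu_0\|_{r_0}\le C_2$, where $C_2$ does not depend on $\zeta_0$.

Fix $R=2C_1+2C_2$. Take $\eta=C_3/\sqrt k$ with $C_3$ large, decrease $\zeta_0$ and increase $k_0$, so that the factor in (17) is at most $1/2$. Set
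$$u_{i+1}=\mathcal Tu_i,\qquad \sigma_i=r_0-i\eta,\qquad N=\lfloor r_0/(2\eta)\rfloor .$$
Induction gives
$$\|u_{i+1}-u_i\|_{\sigma_i}\le C_22^{-i},\qquad 0\le i\le N.$$
Indeed, as $\tau_y\le1$, the bounds up to index $i$ imply $|u_i|,|u_{i+1}|\le R$ on the strip of half-width $\sigma_i$, so (17) gives the next bound.

The function $u_N$ is real on $\mathbb R$, and on $\mathbb R$ it satisfies
$$|\mathcal Nu_N|=|u_{N+1}-u_N|\le Ce^{-c\sqrt k}. \tag{18}$$
Moreover $\|u_N-u_0\|_{r_0/2}\le2C_2$. As $u_0$ is constant, Cauchy's estimate gives $|u_N'|\le C\tau$ on $\mathbb R$. Thus $r_\zeta:=\zeta+u_N/k$ satisfies (i).

*Step 5: dependence on $\zeta$.* By (11), (14) and (15), for fixed $u$ with $|u|\le R$, both $\mathcal Tu$ and $\mathcal T^\circ u$ are Lipschitz in $\zeta$ with constant $\ell=C(k\zeta_0+\sqrt k)$. Here $C$ does not depend on $\zeta_0$.

Let $d_i$ be the unweighted distance between the $i$th iterates for $\zeta$ and $\zeta'$, on the strip of half-width $\sigma_i$. Then
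$$d_0\le d_0/2+\ell|\zeta-\zeta'|,\qquad d_{i+1}\le d_i/2+\ell|\zeta-\zeta'|.$$
So $d_N\le2\ell|\zeta-\zeta'|\le k|\zeta-\zeta'|/2$ for small $\zeta_0$ and large $k_0$. This proves (ii).

*Step 6: graphs and coverage.* We have $\tau'=O(\tau)$ and $|\partial_\tau w_*|+|\partial_\tau b_*|=O(|r|)$. Write $(v(y),h(y))=\Xi(y,r_\zeta(y))$. By (5) and (i),
$$v'=G\{1+O(|\zeta|+1/k)\},\qquad (\ln h)'=\tau\{1+O(|\zeta|+1/k)\}. \tag{19}$$
For small $\zeta_0$ and large $k_0$, both coordinates increase strictly. The range of $h$ is $(0,h_\zeta)$, with $\ln h_\zeta=O(|\zeta|+1/k)$. This defines the increasing function $f_\zeta$.

For fixed $y$ and $|r|\le r_0$, Lemma 2.1(ii) shows that the first coordinate of $\Xi(y,r)$ increases with $r$ and the second decreases, provided $r_0$ was chosen small enough. Comparing $(v,h)=\Xi(y,r)$ with the point $\Xi(y,r_\zeta(y))$ of the graph gives
$$v\le f_\zeta(h)\iff r\le r_\zeta(y). \tag{20}$$
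Together with (ii), this proves (iii).

By (20) and Step 2, the double integral in (13) with $u=u_N$ is the probability in (iv), conditionally on an event that contains $\mathcal E$. By (9) and (18), the error in (iv) is at most $Ce^{-c\sqrt k}\phi(z)+Ce^{-ck}$. A final decrease of $\zeta_0$ lets the first term absorb the second. ∎

**Proof of Theorem 2.1.** By the definition of $\omega$,
$$|q(t')-q(t)-\gamma(t'-t)|\le\gamma\omega,\qquad t,t'>s-\ln2. \tag{21}$$
Let $L'=-\ln\{1-F(U(1/p))\}\ge L$. The function $q$ is constant between $L$ and $L'$, so $L'-L\le\omega$. Since $\theta_{p,\beta}=\int_0^\infty e^{\beta q(L'+x)-x}dx$, we obtain
$$|\ln\theta_{p,\beta}-\beta q(s)-m(g)|\le2g\omega. \tag{22}$$
On $\mathcal E$, (21) also gives $|T-\beta q(s)-gW|\le g\omega$ and $|H-ge^B|\le g\omega$. Hence, for small $\omega$, we have on $\mathcal E$
$$(\ln\theta_{p,\beta}-T,H)=\big(m(g)-g\tilde W,\ ge^{\tilde B}\big),\qquad |\tilde W-W|+|\tilde B-B|\le C\omega. \tag{23}$$

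Both $(W,B)$ and $(\tilde W,\tilde B)$ then lie in $[-2\varepsilon_2,2\varepsilon_2]^2$. With $G(y)=g$, their images under $\Theta_y^{-1}$ differ by $O(\omega)$. Let $\mathcal A_\zeta$ be the event in Lemma 2.2(iv), and let $\zeta=z/\sqrt k$. By (20) and Lemma 2.2(i) and (ii), we have on $\mathcal E$
$$\mathcal A_{\zeta-C\omega}\subset\{\theta_{p,\beta}\le\hat\theta(z)\}\subset\mathcal A_{\zeta+C\omega}.$$
Both indices lie in $[-\zeta_0,\zeta_0]$ if the constant $c$ in the theorem is small.

Put $z_\pm=z\pm C\sqrt k\omega$. Apply Lemma 2.2(iv), absorbing (9) as before. The coverage probability lies between $\Phi(z_-)-\epsilon_k\phi(z_-)$ and $\Phi(z_+)+\epsilon_k\phi(z_+)$, where $\epsilon_k=Ce^{-c\sqrt k}$. Since $|z_\pm|\le\zeta_0\sqrt k$ and $\epsilon_k\sqrt k\to0$, for large $k$ we have $\phi\ge\phi(z_\pm)/2$ within distance $2\epsilon_k$ of $z_\pm$. The coverage therefore lies between $\Phi(z_--2\epsilon_k)$ and $\Phi(z_++2\epsilon_k)$. ∎

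**Proof of Corollary 2.1.** Put $R(t)=\ln U(t)-\gamma\ln t$. Condition (SOC) gives $\{R(tx)-R(t)\}/A(t)\to(x^\rho-1)/\rho$. As $\rho<0$, the limit $R(\infty)$ is finite and $R(t)-R(\infty)\sim A(t)/\rho$ (de Haan and Ferreira, 2006, Theorem B.2.2). Since $|A|$ is regularly varying with index $\rho<0$, it follows that $\omega=O(|A(n/k)|)$. Now apply Theorem 2.1. The last assertion holds because $|A(n/k)|\ge n^{\rho-1}$ eventually. ∎

**Proof of Theorem 2.2.** Let $\zeta=z/\sqrt k$. Since $H\to g<1$ in probability and $h_\zeta\to1$, with probability tending to one there is a unique $y$ such that
$$\ln G(y)+b_*(\tau(y),r_\zeta(y))=\ln H. \tag{24}$$
As $\tau\le1/D\to0$, we have $b_*=-z/\sqrt k+o(k^{-1/2})$ and $w_*=o(k^{-1/2})$. Thus
$$\sqrt k\{G(y)-g\}=\beta\sqrt k(\hat\gamma_k-\gamma)+gz+o_P(1).$$
By (21), (22) and $W=O_P(k^{-1/2})$, we also have $T+m(g)-\ln\theta_{p,\beta}=O_P(k^{-1/2})$. Therefore
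$$\ln\{\hat\theta(z)/\theta_{p,\beta}\}=m(G(y))-m(g)+O_P(k^{-1/2}).$$
The expansion follows, since $m'=D+O(1)$ near $g$ and $D\sim\ln(k/(np))$. Exponentiating gives (1).

For the Lipschitz property, parametrise the curves by $\ln G(y)$. By (19), the left side of (24) has derivative at least $1/2$ in this variable. By Lemma 2.2(ii), it is Lipschitz in $\zeta$ with an absolute constant. Hence so is the solution $\ln G(y)$. The first coordinate of $\Xi(y,r_\zeta(y))$ is likewise Lipschitz in $\zeta$ for fixed $y$. Its derivative in $\ln G(y)$ is at most $2Gm'(G)\le3D$ for $G$ near $g$ and large $n$. Combining these bounds proves the claim. ∎

**Proof of Theorem 3.1.** The three functions $m$ satisfy (4), with $(j,\chi)$ equal respectively to
$$(1,0),\qquad\Big(2,\frac1{2-x}\Big),\qquad\Big(2,\ \frac2{2-x}-\frac{1-p}{1+(1-p)(1-x)}\Big).$$
So Lemma 2.2 applies, and only (22) needs a substitute.

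For a standard exponential $E$, write $Y=(e^{q(E)}-e^{q(L)})1_{\{E>L\}}$. Let $Y^*$ be the same expression with $q$ replaced by $q^*(t)=q(s)+\gamma(t-s)$, and put $X^*=e^{q^*(E)}1_{\{E>L\}}$. By (21), $|Y-Y^*|\le C\gamma\omega X^*$ for small $\omega$. Direct integration and the Cauchy–Schwarz inequality give
$$EY^*=\gamma EX^*,\qquad E(Y^*)^2=\frac{2\gamma^2}{1-\gamma}E(X^*)^2,\qquad \operatorname{Var}Y^*\ge(1-p)E(Y^*)^2,$$
the last two for $\gamma<1/2$.

Apply the triangle inequality to the $L^1$ norm, the $L^2$ norm and the standard deviation. It shows that each of the three quantities equals its Pareto value $e^{\beta q(s)+m(g)}$ times $1+O(\omega)$. Thus (22) holds with $C\omega$ on the right, and (23) holds with $\omega/\gamma$ in place of $\omega$. The remaining arguments are unchanged. ∎

**Proof of Theorem 4.1.** Denote the supremum in the statement by $e_n$. We may assume $e_n\le0.01$. Put
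$$\delta=\Big(\frac{\beta\gamma_0}{16M}\Big)^2,\qquad s'=\ln\frac n{\delta k},\qquad \epsilon=|\rho|e^{\rho s'},$$
and let $F_1$ have $q(t)=\gamma_0t+\epsilon(t-s')_+$. Then
$$0\le q(t)-(\gamma_0+\epsilon)t+\epsilon s'=\epsilon(s'-t)_+\le e^{\rho t},$$
so $F_1\in\mathcal F$ for large $n$. Let $\theta_i$ be the CTM under $F_i$. For large $n$,
$$\ln(\theta_1/\theta_0)\ge\beta\epsilon(L-s')\ge\beta\epsilon D/2.$$

The two laws of $\ln X$ agree below $\gamma_0s'$. Above that point each has mass $e^{-s'}$, with exponential excesses of means $\gamma_0$ and $\gamma_0+\epsilon$. The Kullback–Leibler divergence of $F_1$ from $F_0$ is therefore at most $e^{-s'}\epsilon^2/(2\gamma_0^2)$. By Pinsker's inequality, the total variation distance between the two sample laws is at most $\epsilon\sqrt{\delta k}/(2\gamma_0)$.

Let $Q(\theta)\in[0,2]$ be the Lebesgue measure of $\{z\in[-1,1]:\theta\le\tilde\theta(z)\}$. By Fubini's theorem, $|E_{F_i}Q(\theta_i)-1|\le2e_n$. Hence
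$$E_{F_0}\{Q(\theta_0)-Q(\theta_1)\}\le4e_n+\epsilon\sqrt{\delta k}/\gamma_0. \tag{25}$$

Under $F_0$, consider the event that the Lipschitz property holds and $\tilde\theta(-1)<\theta_0\le\tilde\theta(1/2)$. Its probability is at least $\Phi(1/2)-\Phi(-1)-2e_n-1/4\ge1/4$. On this event $\tilde\theta(z_0)=\theta_0$ for some $z_0\le1/2$, and $\theta_0\le\tilde\theta(z)<\theta_1$ whenever
$$0\le z-z_0<\beta\epsilon\sqrt k/(2M).$$
The right side tends to zero, so these $z$ lie in $[-1,1]$ for large $n$. Since $Q(\theta_0)\ge Q(\theta_1)$ always, the left side of (25) is at least $\beta\epsilon\sqrt k/(8M)$. By the choice of $\delta$, we get $e_n\ge\beta\epsilon\sqrt k/(64M)$. As $\epsilon=|\rho|\delta^{-\rho}(n/k)^\rho$, the theorem follows. ∎

**Proof of Theorem 4.2.** Replacing $X$ by $X^\beta$, we may assume $\beta=1$. Write $a=1/\gamma>1$, so that $\theta_{p,1}=(\lambda/p)^{1/a}/(1-1/a)$. Fix $\theta_0>1$. The equation $\theta_{p,1}=\theta_0$ reads
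$$\lambda=\lambda(a):=p\{\theta_0(1-1/a)\}^a .$$
This function tends to $0$ as $a\downarrow1$ and to $\infty$ as $a\to\infty$. It therefore lies in $(\lambda_0,1)$ on some open interval.

Condition on the set of non-zero observations. For all $\lambda\in(0,1)$ and $a>1$, this gives
$$P_{\lambda,1/a}(\theta_0\le\tilde\theta)-\alpha=\sum_{j=0}^n\lambda^j\psi_j(a).$$
Each $\psi_j$ is a finite linear combination of constants and of integrals of bounded functions against $\prod_iax_i^{-a-1}dx_i$ over products of $[1,\infty)$. It is thus holomorphic on $\operatorname{Re}a>0$.

By assumption, $\sum_j\lambda(a)^j\psi_j(a)=0$ on an interval. This identity continues analytically along every path in $\{\operatorname{Re}a>0\}\setminus\{1\}$. Winding $l$ times round $a=1$ leaves each $\psi_j$ unchanged and multiplies $\lambda(a)$ by $e^{2\pi ila}$. For irrational $a>1$, the polynomial $\sum_jx^j\psi_j(a)$ therefore has infinitely many roots, so its coefficients vanish. By continuity they vanish for all $a>1$.

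Thus, under each distribution in the family, $P(\theta_0\le\tilde\theta)=\alpha$ for every $\theta_0>1$. Letting $\theta_0\downarrow1$ and $\theta_0\uparrow\infty$ gives $P(1<\tilde\theta<\infty)=0$. ∎
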